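# No Algorithm Converges Strongly to the Mann Limit for All Nonexpansive Mappings of ℓ₂: A Sharp Bound Attained by Hybrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid methods turn the weak convergence of the Mann and Ishikawa iterations into strong convergence, but they change the limit. We prove that this is unavoidable in a separable infinite-dimensional Hilbert space. Take any algorithm, possibly randomized, that evaluates $T$ finitely often per step and converges strongly for every firmly nonexpansive $T$ with a fixed point. For each $\varepsilon\in(0,1)$ there is such a $T$, with $d(x_0,F(T))\le1$, for which the original iteration converges strongly to a point $w$, while with probability at least $1-\varepsilon$ the algorithm stays at distance at least $1-\varepsilon$ from $w$ forever. The hybrid limit always lies within $d(x_0,F(T))$ of $w$, so it is optimal in the worst case.

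More precisely, on the nonexpansive mappings with $a\le\lim\|x_n-w\|\le b$, the infimum of the errors that strongly convergent algorithms can guarantee is $\sqrt{b^2-a^2}$. The upper bound comes from a restarted hybrid method, which also applies to mappings of asymptotically quasi-nonexpansive type on bounded sets with known summable errors. Finally, we construct a computable firmly nonexpansive mapping with an orbit whose weak limit is not the strong limit of any computable sequence.

**Keywords:** Mann iteration, Hybrid method, Strong convergence, Metric projection, Asymptotically quasi-nonexpansive type

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ has a nonempty fixed point set $F(T)$. The mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and *firmly nonexpansive* if $2T-I$ satisfies this inequality. A uniformly continuous $T$ is of *asymptotically quasi-nonexpansive type* if

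$$\limsup_{n}\ \sup_{x\in C}\big(\|T^nx-p\|-\|x-p\|\big)\le0\quad\text{for every }p\in F(T).\tag{1}$$

The basic approximation processes, with parameters in $[0,1]$, are the Mann iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n\tag{2}$$

and the modified Ishikawa iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^n\big(\beta_nx_n+(1-\beta_n)T^nx_n\big).\tag{3}$$

If $T$ is nonexpansive and $\sum\alpha_n(1-\alpha_n)=\infty$, then (2) converges weakly to a fixed point (Reich, 1979), which we call the *Mann limit*. Work on strong convergence has developed as follows.

In 1975, Genel and Lindenstrauss showed that (2) need not converge strongly. Counterexamples followed for gradient flows (Baillon, 1978), the proximal point algorithm (Güler, 1991) and alternating projections (Hundal, 2004).

In 2003, Nakajo and Takahashi modified (2) to

$$\begin{aligned}y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_n&=\{v\in C:\|y_n-v\|\le\|x_n-v\|\},\\ Q_n&=\{v\in C:\langle x_n-v,x_0-x_n\rangle\ge0\},\\ x_{n+1}&=P_{C_n\cap Q_n}x_0.\end{aligned}\tag{4}$$

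For nonexpansive $T$ and $\sup\alpha_n<1$, they obtained strong convergence to $P_{F(T)}x_0$. The construction goes back to Haugazeau; see Bauschke and Combettes (2001).

In 2006, Kim and Xu adapted (4) to asymptotically nonexpansive mappings. In 2008, Qin, Su and Shang treated (3) in the same way, and Takahashi, Takeuchi and Kubota introduced a variant that retains all earlier constraints. The limit is again $P_{F(T)}x_0$.

Subsequently, Puturong stated this conclusion for a hybrid form of (3) and uniformly $L$-Lipschitzian mappings of type (1) with summable errors. The last step of that proof treats $\liminf\|x_{n_i}-q\|<L\liminf\|x_{n_i}-q\|$ as a contradiction, which it is not when $L>1$. We do not use that theorem.

In 2026, Bauschke and Tung examined a remedy that does keep the limit, namely Cesàro averaging. They showed that it can fail to give strong convergence for firmly nonexpansive mappings (2026a) and for alternating projections (2026b).

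Thus the strongly convergent modifications above abandon the limit of the original iteration, and averaging keeps that limit but may converge only weakly. Each counterexample excludes only one procedure. It is natural to ask whether some other modification has both properties and, if none does, how near to the original limit one can stay.

This paper answers both questions for separable infinite-dimensional $H$ and algorithms that query the mapping finitely often per step.

- Theorem 3.1 shows that no such algorithm has both properties. In the worst case, none stays nearer to the original limit than the hybrid method.
- Theorems 3.2 and 3.3 determine the best accuracy when bounds on $\lim\|x_n-w\|$ are known in advance.
- Theorem 3.4 shows that the obstruction persists for computable methods that are given a program for $T$. The closest result known to us is that of Neumann (2015), according to which the problem of finding *some* fixed point is equivalent to computing one limit. Theorem 3.4 shows that one limit does not suffice for the fixed point selected by the iteration.

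Moving an orbit slowly through successive orthogonal directions is an idea from the classical counterexamples cited above. Building an instance in response to an algorithm is the method of Nemirovski and Yudin (1983), and Delahaye and Germain-Bonne (1980) used diagonal arguments against arbitrary sequence transformations. An extra difficulty here is that one exact answer may reveal a fixed point that traps the orbit for good. Lemma 3.3 prevents this.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $d(x,K)$ for distance, and $t^+=\max\{t,0\}$. For a nonempty closed convex set $K$ and $y\in K$,

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\qquad\|y-P_Kx\|^2\le\|y-x\|^2-d(x,K)^2.\tag{5}$$

For a continuous convex $h:H\to\mathbb R$, the point $u=\operatorname{prox}_hx$ minimizes $h+\frac12\|\cdot-x\|^2$ and satisfies $x-u\in\partial h(u)$. The mapping $\operatorname{prox}_h$ is firmly nonexpansive, and its fixed points are the minimizers of $h$ (Bauschke & Combettes, 2017).

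The first lemma is standard; compare Takahashi and Toyoda (2003).

**Lemma 2.1** *Let $F$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-p\|\le\|x_n-p\|+\gamma_n$ for all $p\in F$, where $\gamma_n\ge0$ and $\Gamma_N=\sum_{n\ge N}\gamma_n<\infty$. Then $P_Fx_n$ converges strongly to a point $w$, the limit $r=\lim d(x_n,F)=\lim\|x_n-w\|$ exists, and*

$$\|P_Fx_N-w\|^2\le\big(d(x_N,F)+\Gamma_N\big)^2-r^2.\tag{6}$$

*If all weak cluster points of $\{x_n\}$ lie in $F$, then $x_n\rightharpoonup w$.*

**Proof** The sequence $d(x_n,F)+\Gamma_n$ is nonincreasing, so $d(x_n,F)$ converges. For $n\ge N$, (5) gives

$$\|P_Fx_N-P_Fx_n\|^2\le\big(d(x_N,F)+\Gamma_N\big)^2-d(x_n,F)^2.$$

Hence $\{P_Fx_n\}$ is Cauchy, and (6) follows. The sequence $\{x_n\}$ is bounded. If a subsequence converges weakly to $u\in F$, passing to the limit in $\langle x_n-P_Fx_n,u-P_Fx_n\rangle\le0$ gives $u=w$. ∎

**Definition 2.1** A *formula* $M$ is an expression built from $I$ and $T$ by finitely many compositions and convex combinations. Replacing $T$ by multiplication by $t$ gives a polynomial $m(t)$ with nonnegative coefficients of sum one. A *scheme* is an iteration $x_{n+1}=M_n[T]x_n$ given by formulas with $\sum_n(1-m_n(0))=\infty$.

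Since $m(t)\le1-(1-t)(1-m(0))$ on $[0,1]$, every scheme satisfies

$$\prod_{k\ge n}m_k(t)=0\qquad(n\ge0,\ 0\le t<1).\tag{7}$$

The Picard iteration $x_n=T^nx_0$ is a scheme. So are (2) and (3) when $\sum(1-\alpha_n)=\infty$.

If $T$ is nonexpansive, each $M_n[T]$ is nonexpansive and fixes $F(T)$. Lemma 2.1 then applies with $\gamma_n=0$, and defines $w(T)$ and $r(T)$. Whenever the scheme converges weakly to a fixed point, that point is $w(T)$. By (6),

$$\|P_{F(T)}x_0-w(T)\|\le d(x_0,F(T)).\tag{8}$$

Fix $x_0\in H$ and a scheme, and put $\nu(x)=1+\|x-x_0\|$. Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $f:H\to[0,\infty)$ that vanish somewhere in the closed unit ball about $x_0$. For $f\in\mathcal F$ put

$$T_f=\operatorname{prox}_{f^2/2}.$$

This mapping is firmly nonexpansive, $F(T_f)=\{f=0\}$, and $d(x_0,F(T_f))\le1$. We write $\{x_n^f\}$ for the orbit of $x_0$ under the scheme, and $w(f)=w(T_f)$.

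For the lower bound we allow algorithms much more information than the values of $T_f$.

**Definition 2.2** A *query* is a triple $(q,\varphi,\delta)$, where $q\in H$, $\delta>0$, and $\varphi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, hence continuous. Its *answer* for $f\in\mathcal F$ consists of

$$\text{the point }u=\operatorname{prox}_{\varphi\circ f}q,\qquad\text{the number }f(u),\qquad\text{the whole function }\max\{f,\delta\nu\}.$$

At step $n\ge1$, an *algorithm* chooses a query as a function of the earlier answers, and then outputs $z_n^f\in H$ as a function of the first $n$ answers. These functions are arbitrary. They may also depend on a point of a probability space. In that case we require, for each $f$, that $q_n$, $\delta_n$, each $\varphi_n(t)$, the answer point $u_n^f$ and the output $z_n^f$ be random variables.

The choice $\varphi(t)=t^2/2$ returns $T_fq$. Repeating outputs accommodates any finite number of queries per iteration. Thus the definition covers every method based on finitely many evaluations of $T$ per step, including (4).

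**Lemma 2.2** *Let $f\le g$ belong to $\mathcal F$, and put $u=\operatorname{prox}_{\varphi\circ f}q$ and $u'=\operatorname{prox}_{\varphi\circ g}q$. Then*

$$\|u-u'\|^2\le\varphi(g(u))-\varphi(f(u)).$$

*In particular, $u'=u$ if $g(u)=f(u)$.*

**Proof** The two objective functions $\Phi\le\Phi'$ are $1$-strongly convex. So both $\Phi(u')-\Phi(u)$ and $\Phi'(u)-\Phi'(u')$ are at least $\frac12\|u-u'\|^2$. Add these inequalities and use $\Phi(u')\le\Phi'(u')$. ∎

Call $g\in\mathcal F$ a *$\kappa$-perturbation* of $f$ if $f\le g\le\max\{f,\kappa\nu\}$. In that case $g^2\le f^2+\kappa^2\nu^2$, and Lemma 2.2 gives

$$\|T_gx-T_fx\|\le\kappa\,\nu(T_fx).\tag{9}$$

**Lemma 2.3** *Let $f\in\mathcal F$.*

*(i) $x_n^f\rightharpoonup w(f)$.*

*(ii) For each $n$ and $\tau>0$ there is $\kappa>0$ such that $\|x_n^g-x_n^f\|<\tau$ for all $\kappa$-perturbations $g$ of $f$.*

**Proof** (i) Choose a zero $p$ of $f$ with $\|x_0-p\|\le1$. The closed unit ball $B$ about $p$ is invariant under every formula in $T_f$. Let $h=f^2/2$, $x\in B$ and $u=T_fx$. From $x-u\in\partial h(u)$ we get

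$$h(x)\ge h(u)+\|x-u\|^2,\qquad h(u)\le\langle x-u,u-p\rangle\le\|x-u\|.$$

Thus $h(x)\ge h(u)+h(u)^2$. For $c>0$, the convex function $G=(h-c)^+$ therefore satisfies $G(T_fx)\le tG(x)$ on $B$, where $t=1/(1+c)$. Induction on formulas gives $G(M[T_f]x)\le m(t)G(x)$.

By (7), $G(x_n^f)\to0$. As $c$ is arbitrary, $f(x_n^f)\to0$. All weak cluster points are therefore zeros of $f$, and Lemma 2.1 applies.

(ii) The point $x_n$ is given by a single formula, so we use induction on formulas, starting from (9). Convex combinations are immediate. For compositions, write $A_g=A[T_g]$ and $B_g=B[T_g]$. Nonexpansiveness gives

$$\|A_gB_gx-A_fB_fx\|\le\|B_gx-B_fx\|+\|A_g(B_fx)-A_f(B_fx)\|.\qquad∎$$

## 3. Main Results

We first construct the mappings used in the lower bound. Let $H$ be separable and infinite-dimensional. Fix $\sigma\in(0,1/4)$ and an orthonormal system $\{e_0,e_1,\dots\}\cup\{v_1,v_2,\dots\}$. All our definitions commute with translations, so we may assume that $x_0=(1-\sigma)e_0$.

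We use two kinds of affine functions, called *cuts*:

$$\begin{aligned}&\text{turning cuts of level }j\ge1:&&\ell(x)=\sin\theta\,\langle x,e_{j-1}\rangle-\cos\theta\,\langle x,e_j\rangle,&&0<\theta\le\pi/2;\\&\text{hiding cuts of depth }\eta>0:&&\ell(x)=\eta-\langle x,v_i\rangle.\end{aligned}$$

A *pattern* is a finite or countable collection of cuts $\ell_k$ with weights $\kappa_k\in(0,1]$, in which each $v_i$ is used at most once and the total depth is at most $\sigma$. We denote a pattern by the same letter as its function

$$f=\max\Big\{0,\ \sup_k\kappa_k\ell_k\Big\}.$$

Its *offset* is $s_f=\sum\eta_iv_i$, where the sum runs over its hiding cuts and $\eta_i$ is the depth of the cut using $v_i$.

Since $f(s_f)=0$ and $\|x_0-s_f\|\le1$, we have $f\in\mathcal F$. Each cut in a pattern satisfies $\ell\le\nu$. Hence enlarging a pattern by cuts of weight at most $\kappa$ gives a $\kappa$-perturbation.

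If all turning cuts of $f$ have level at most $j$, then

$$f(ce_j+c'e_{j+1}+s_f)=0\qquad(c,c'\ge0).\tag{10}$$

We say that a finite pattern $f$ is *at level $j$* if its turning cuts have level at most $j$, its total depth is less than $\sigma$, and

$$\|x_n^f-Re_j-s_f\|<\sigma\quad\text{for some }n\text{ and some }R\in(1-2\sigma,1).\tag{11}$$

The empty pattern is at level $0$.

**Lemma 3.1** *If the turning cuts of a pattern $f$ have bounded levels, then $x_n^f\to w(f)$.*

**Proof** Let $j$ bound the levels. Consider the closed convex set

$$K=\operatorname{span}\{e_0,\dots,e_j\}+\Big\{\sum t_iv_i:0\le t_i\le\eta_i\Big\},$$

where the sum runs over the hiding cuts. The projection $P_K$ keeps the coordinates along $e_0,\dots,e_j$, truncates each used $v_i$-coordinate to $[0,\eta_i]$, and deletes everything else. It increases the positive part of no cut, so $f\circ P_K\le f$.

For $x\in K$ and $u=T_fx$, we also have $\|P_Ku-x\|\le\|u-x\|$. Uniqueness of the minimizer gives $u=P_Ku$. Hence the orbit stays in $K$. Bounded subsets of $K$ are relatively compact, so the weak convergence in Lemma 2.3 is strong. ∎

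**Lemma 3.2** *Let $f$ be at level $j-1$, and let $\kappa>0$. By adding finitely many turning cuts of level $j$ and weight at most $\kappa$, one can obtain a pattern at level $j$.*

**Proof** Let $R$ be as in (11). Choose $N$ so large that $R\cos^N\psi>1-2\sigma$, where $\psi=\pi/(2N)$. Put

$$c_i=\cos(i\psi)e_{j-1}+\sin(i\psi)e_j,\qquad y_i=R(\cos\psi)^ic_i+s_f\qquad(0\le i\le N).$$

For $1\le i\le N$, let $\ell_i$ be the turning cut of level $j$ with angle $i\psi$. Then $\ell_i(c_k)=\sin((i-k)\psi)$. Consequently $y_i$ is the projection of $y_{i-1}$ onto $\{\ell_i\le0\}$, and $\ell_i(y_k)\le0$ for $k\ge i$. By (10), $f(y_k)=0$ for all $k$.

We add $\ell_1,\dots,\ell_N$ in turn, so that after $i$ additions the orbit enters the open ball of radius $\sigma$ about $y_i$. This holds for $i=0$.

Let $g$ be the pattern after $i-1$ additions, with $\|x_n^g-y_{i-1}\|<\sigma$. By convexity, $g$ vanishes on the segment $S=[y_{i-1},y_i]$. By Lemma 2.3(ii), choose $0<\mu\le\min\{\kappa,1\}$ such that $g'=\max\{g,\mu\ell_i\}$ satisfies $\|x_n^{g'}-y_{i-1}\|<\sigma$.

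For $x\in S$, direct minimization gives

$$T_{\mu\ell_i^+}x=y_i+t(x-y_i),\qquad t=1/(1+\mu^2).$$

This point lies in $S$, where $g'=\mu\ell_i^+$. Also $g'\ge\mu\ell_i^+$ everywhere. By Lemma 2.2, the same point equals $T_{g'}x$.

Thus, on $S$, the mapping $M_k[T_{g'}]$ multiplies $x-y_i$ by $m_k(t)$. By (7), the scheme started from $y_{i-1}$ at time $n$ converges to $y_i$. Nonexpansiveness now gives

$$\limsup_k\|x_k^{g'}-y_i\|\le\|x_n^{g'}-y_{i-1}\|<\sigma.$$

This completes the induction. Finally, $y_N=R(\cos\psi)^Ne_j+s_f$. ∎

Now fix an algorithm. We call $f$ *$(n,\xi)$-masked* if

$$\mathbb P\big(f(u_k^f)>0\text{ for }1\le k\le n\big)\ge1-\xi.$$

**Lemma 3.3** *Let $n\ge0$ and $\xi>0$.*

*(i) If $f\in\mathcal F$ is $(n,\xi)$-masked, then there are $\kappa>0$ and an event of probability at least $1-2\xi$ with the following property. On this event, $f(u_k^f)>0$ for $k\le n$, and every $\kappa$-perturbation of $f$ produces the same first $n$ answers as $f$.*

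*(ii) Let $\kappa,\tau>0$, and let $f$ be a finite pattern of total depth less than $\sigma-\tau$. One can make $f$ $(n,\xi)$-masked by adding finitely many hiding cuts, with weights at most $\kappa$ and depths of sum less than $\tau$.*

**Proof** (i) For the run on $f$, consider the event

$$\kappa\le\delta_k\quad\text{and}\quad\kappa\,\nu(u_k^f)\le f(u_k^f)\qquad(1\le k\le n).$$

As $\kappa\downarrow0$, it increases to the event in the definition of masking. Choose $\kappa$ so that its probability is at least $1-2\xi$.

On this event, every $\kappa$-perturbation $g$ satisfies $g(u_k^f)=f(u_k^f)$ and $\max\{g,\delta_k\nu\}=\max\{f,\delta_k\nu\}$. By Lemma 2.2 and induction on $k$, the queries and answers coincide.

(ii) We use induction on $n$, the case $n=0$ being trivial. First add cuts of weight at most $\kappa$, with depths of sum less than $\tau/2$, to obtain an $(n-1,\xi/4)$-masked pattern $g$. Part (i) supplies a number $\kappa'$ and an event $\Omega'$ of probability at least $1-\xi/2$.

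Let $(q,\varphi,\delta)$ be the $n$-th query in the run on $g$. Put $u=u_n^g$ and $\eta=\tau/2$. Since $\langle u,v_i\rangle\to0$ at every sample point, there is an unused $v_i$ with

$$\mathbb P\big(\langle u,v_i\rangle\ge\eta/2\big)\le\xi/4.$$

By continuity of $\varphi$, there is $0<\mu\le\min\{\kappa,\kappa',1\}$ with

$$\mathbb P\Big(\varphi\big(g(u)+\mu\nu(u)\big)-\varphi(g(u))\ge\eta^2/4\Big)\le\xi/4.$$

Put $g'=\max\{g,\mu(\eta-\langle\cdot,v_i\rangle)\}$. With probability at least $1-\xi$, the event $\Omega'$ occurs and neither exceptional event does.

In that case the first $n-1$ answers are unchanged, and $g'\ge g>0$ at their answer points. The $n$-th query is therefore also unchanged, and Lemma 2.2 gives $\|u_n^{g'}-u\|<\eta/2$. Hence $\langle u_n^{g'},v_i\rangle<\eta$, and so $g'(u_n^{g'})>0$. ∎

**Theorem 3.1** *Let $H$ be a separable infinite-dimensional real Hilbert space, and fix $x_0\in H$ and a scheme. Consider an algorithm whose outputs $\{z_n^f\}$ are almost surely relatively compact in norm for every $f\in\mathcal F$; in particular, they may be strongly convergent. Then for each $\varepsilon\in(0,1)$ there is $f\in\mathcal F$ such that $x_n^f\to w(f)$ strongly and*

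$$\mathbb P\big(\|z_n^f-w(f)\|\ge1-\varepsilon\ \text{ for all }n\big)\ge1-\varepsilon.$$

**Proof** Suppose the conclusion fails for some $\varepsilon$. Then

$$\mathbb P\big(\exists n:\|z_n^f-w(f)\|<1-\varepsilon\big)>\varepsilon\quad\text{whenever }f\in\mathcal F\text{ and }x_n^f\to w(f).\tag{12}$$

Take $\sigma=\varepsilon/8$. Let $f_0$ be the empty pattern and $\kappa_0=1$. We construct patterns $f_j$ at level $j$, numbers $0<\kappa_j\le\kappa_{j-1}$ and points $w_j$, for $j\ge1$, such that:

(a) $f_j$ is obtained from $f_{j-1}$ by adding cuts of weight at most $\kappa_{j-1}$;

(b) $\|w_j-e_j\|\le4\sigma$;

(c) every $\kappa_j$-perturbation $g$ of $f_j$ satisfies $\mathbb P(\exists n:\|z_n^g-w_j\|<1-\varepsilon)\ge\varepsilon/2$.

Suppose $f_{j-1}$ and $\kappa_{j-1}$ are given. Lemma 3.2 extends $f_{j-1}$, with weights at most $\kappa_{j-1}$, to a pattern $h_0$ at level $j$. Let $R$ and $n_0$ satisfy (11) for $h_0$.

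By Lemma 2.3(ii), we can choose $0<\mu_0\le\kappa_{j-1}$ and $\tau>0$ such that $h_0$ has total depth less than $\sigma-\tau$, and

$$\|x_{n_0}^g-Re_j-s_{h_0}\|<\sigma-\tau$$

for all $\mu_0$-perturbations $g$ of $h_0$. Suppose $g$ is obtained from $h_0$ by adding hiding cuts with weights at most $\mu_0$ and depths of sum at most $\tau$. Then $\|s_g-s_{h_0}\|\le\tau$, and so

$$\|x_{n_0}^g-Re_j-s_g\|<\sigma.\tag{13}$$

For $k\ge1$, use Lemma 3.3(ii) to extend $h_{k-1}$ to a $(k,2^{-k})$-masked pattern $h_k$. Give the new hiding cuts weights at most $\mu_{k-1}$ and depths of sum less than $2^{-k}\tau$. Then choose $\mu_k\le\mu_{k-1}$ as in Lemma 3.3(i) for $h_k$.

Let $h$ be the union of the patterns $h_k$. It is a $\mu_k$-perturbation of $h_k$ for every $k$. By Lemma 3.1, its orbit converges strongly to $w_j:=w(h)$.

By (10), $Re_j+s_h$ is a fixed point of $T_h$, so the distance from the orbit to this point is nonincreasing. Hence (13) gives $\|w_j-Re_j-s_h\|\le\sigma$. Since $\|s_h\|\le\sigma$ and $1-R<2\sigma$, we obtain (b).

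By (12), we can choose $k$ so large that $2^{1-k}\le\varepsilon/2$ and

$$\mathbb P\big(\exists n\le k:\|z_n^h-w_j\|<1-\varepsilon\big)>\varepsilon.$$

Put $f_j=h_k$ and $\kappa_j=\mu_k$, discarding the later cuts of $h$. Then (a) holds, and $f_j$ is at level $j$ by (13).

If $g$ is a $\kappa_j$-perturbation of $f_j$, then the runs on $g$ and on $h$ both agree with the run on $f_j$ through step $k$, with probability at least $1-2^{1-k}$. This proves (c) and completes the construction.

Let $f$ be the union of the patterns $f_j$. It is a pattern, so $f\in\mathcal F$. By (a), it is a $\kappa_j$-perturbation of every $f_j$. By (b) and (c), each event

$$E_j=\big\{\exists n:\|z_n^f-e_j\|<1-\varepsilon/2\big\}$$

has probability at least $\varepsilon/2$. Therefore infinitely many $E_j$ occur with probability at least $\varepsilon/2$.

On $E_j$ we have $\sup_n\langle z_n^f,e_j\rangle>\varepsilon/2$. But $\langle z,e_j\rangle\to0$ uniformly for $z$ in a relatively compact set. So, with positive probability, $\{z_n^f\}$ is not relatively compact. This contradicts the hypothesis. ∎

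**Remark 3.1** The theorem is sharp in two respects. By (8), the limit of (4) is always within distance $1$ of $w(f)$. Also, the probability cannot be raised to one. Indeed, start (4) at $x_N$, where $N$ is an unbounded random integer. Its limit $P_{F(T)}x_N$ is then as close to $w(T)$ as we wish with positive probability.

The formula $w(T)=\lim_NP_{F(T)}x_N$ also shows that two successive strong limits always suffice.

**Remark 3.2** Theorem 3.1 covers the following settings.

(i) *Proximal and gradient methods.* The Picard iteration of $T_f$ is the proximal point algorithm for $f^2/2$. Iteration (2) is gradient descent, with steps $1-\alpha_n$, on the Moreau envelope of $f^2/2$. That envelope is convex and has a $1$-Lipschitz gradient.

(ii) *Alternating projections.* In $H\times\mathbb R$, let $A=H\times\{0\}$ and let $B$ be the epigraph of $f$. Then $P_AP_B(x,0)=(T_fx,0)$. The query with $\varphi(t)=\frac12((t-c)^+)^2$ determines $P_B(q,c)$, so algorithms may use both projections. For related links between proximal mappings and projections, see Bauschke, Matoušková and Reich (2004).

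(iii) *Bounded domains.* Let $C$ be the closed ball of radius $2$ about $x_0$. Then $P_CT_f$ is a nonexpansive self-mapping of $C$ with fixed point set $F(T_f)\cap C$. The orbit of $x_0$ is unchanged, because the invariant ball in the proof of Lemma 2.3 lies in $C$. Hence the obstruction holds in every class containing these mappings, including the class studied by Puturong.

**Corollary 3.1** *Let $H$ be separable and infinite-dimensional, and let $x_0\in H$. Let $\Phi_n:H^{n+1}\to H$ be arbitrary maps such that $\Phi_n(y_0,\dots,y_n)\to y$ whenever $y_n\to y$. Then there is a firmly nonexpansive $T:H\to H$ with a fixed point for which $\Phi_n(x_0,Tx_0,\dots,T^nx_0)$ does not converge strongly.*

**Proof** Otherwise these expressions would be the outputs of an algorithm that converges strongly for every $f\in\mathcal F$, and converges to $w(f)$ whenever the Picard iteration does so strongly. This contradicts Theorem 3.1. ∎

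Thus the failure of Cesàro averaging extends to every regular summation rule of this form, linear or not.

We turn to the positive side. The next method uses the shrinking constraints of Takahashi, Takeuchi and Kubota (2008). As in Bauschke, Chen and Wang (2014), such constraints make demiclosedness unnecessary. We add a rule for moving the anchor along the original iteration.

**Theorem 3.2** *Let $C$ be a nonempty closed convex subset of any real Hilbert space, and let $T:C\to C$ be continuous with $F=F(T)\ne\emptyset$. Suppose that $\theta_n\to0$ and*

$$\|T^nx-p\|^2\le\|x-p\|^2+\theta_n\qquad(x\in C,\ p\in F,\ n\ge1).\tag{14}$$

*Then $F$ is closed and convex. Let $\{x_n\}\subset C$, $\Gamma_N$, $w$ and $r$ be as in Lemma 2.1, and let $r<\rho\le\infty$. Starting from $C_1=C$ and $N_1=0$, define*

$$\begin{aligned}z_k&=P_{C_k}x_{N_k},\\ C_{k+1}&=\{v\in C_k:\|T^iz_k-v\|^2\le\|z_k-v\|^2+\theta_i\ \text{ for }i=k,k+1\},\\ N_{k+1}&=\begin{cases}N_k+1&\text{if }\|z_k-x_{N_k}\|+\Gamma_{N_k}>\rho,\\ N_k&\text{otherwise.}\end{cases}\end{aligned}\tag{15}$$

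*Then $N_k$ is eventually equal to some $N$, the sequence $\{z_k\}$ converges strongly to $z=P_Fx_N$, and*

$$\|z-w\|^2\le\rho^2-r^2.$$

**Proof** The set $F$ is closed by continuity. If $p,q\in F$, $\lambda\in[0,1]$ and $y=\lambda p+(1-\lambda)q$, then (14) gives

$$\|T^ny-y\|^2=\lambda\|T^ny-p\|^2+(1-\lambda)\|T^ny-q\|^2-\lambda(1-\lambda)\|p-q\|^2\le\theta_n.$$

Thus $T^ny\to y$, and $Ty=y$ by continuity. So $F$ is convex.

The constraints in (15) are affine in $v$, and by (14) they hold on $F$. Hence each $C_k$ is closed, convex and contains $F$, and

$$\|z_k-x_{N_k}\|\le d(x_{N_k},F).$$

Since $\rho>r$, some $N^*$ satisfies $d(x_{N^*},F)+\Gamma_{N^*}\le\rho$. The index $N_k$ cannot pass $N^*$, so it is eventually equal to some $N$.

For large $k$ and $l\ge k$, (5) gives

$$\|z_l-z_k\|^2\le\|z_l-x_N\|^2-\|z_k-x_N\|^2.$$

The numbers $\|z_k-x_N\|$ are therefore eventually nondecreasing, and they are bounded by $d(x_N,F)$. Hence $z_k\to z$, where $z\in\bigcap_kC_k$ and $\|z-x_N\|\le d(x_N,F)$.

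Taking $v=z$ in (15) shows that $T^kz_k\to z$ and $T^{k+1}z_k\to z$. By continuity, $Tz=z$, and therefore $z=P_Fx_N$. Since the anchor no longer moves,

$$d(x_N,F)+\Gamma_N=\lim_k\|z_k-x_N\|+\Gamma_N\le\rho.$$

Now apply (6). ∎

**Remark 3.3** Let $C$ be bounded, let $T$ be of asymptotically quasi-nonexpansive type, and suppose that known summable numbers $G_n\ge0$ satisfy

$$\|T^nx-p\|\le\|x-p\|+G_n\qquad(x\in C,\ p\in F(T)).$$

Theorem 3.2 applies to (3) with $\theta_n=G_n(G_n+2\operatorname{diam}C)$ and $\gamma_n=2G_n$. No Lipschitz condition is needed. The choice $\rho=\infty$ gives strong convergence to $P_{F(T)}x_0$.

For $0\le a\le b<\infty$, let $\mathcal K(a,b)$ be the class of nonexpansive $T:H\to H$ with $F(T)\ne\emptyset$ and $a\le r(T)\le b$. Consider algorithms, possibly randomized, that evaluate $T$ finitely often per step. Such an algorithm *guarantees error $c$* on $\mathcal K(a,b)$ if, for every $T$ in this class, its outputs almost surely converge strongly to a point within distance $c$ of $w(T)$.

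**Theorem 3.3** *Let $H$ be separable and infinite-dimensional, and fix $x_0$ and a scheme. The infimum of the errors that can be guaranteed on $\mathcal K(a,b)$ is*

$$\sqrt{b^2-a^2}.$$

*Error zero can be guaranteed if and only if $a=b$.*

**Proof** For each $\rho>b$, Theorem 3.2 with $C=H$ and $\theta_n=\gamma_n=0$ guarantees error $\sqrt{\rho^2-a^2}$. This proves the upper bound.

For the lower bound, let $L=\sqrt{b^2-a^2}>0$, and suppose that some algorithm guarantees error $c<L$. Translate so that $x_0=0$. Write $H=H_1\oplus H_2$, with both summands infinite-dimensional.

There is a nonexpansive $S$ on $H_2$ with $r(S)=a$. For $a=0$, take $S=I$. For $a>0$, apply Theorem 3.1 on $H_2$ to the algorithm that outputs the iterates of the scheme. Its conclusion is impossible for that algorithm, so some orbit $\{x_n^f\}$ is not relatively compact. Then $r(T_f)>0$, and a dilation of $T_f$ gives $S$.

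For $f$ in the class $\mathcal F$ on $H_1$, put

$$T(x,y)=\big(L\,T_f(x/L),\,Sy\big).$$

Schemes commute with dilations and direct sums. Hence

$$r(T)^2=L^2r(T_f)^2+a^2\in[a^2,b^2],$$

and the first component of $w(T)$ is $Lw(f)$. Run the given algorithm on $T$, and divide the first component of each output by $L$. The resulting algorithm converges strongly, for every $f\in\mathcal F$, to a point within $c/L<1$ of $w(f)$. This contradicts Theorem 3.1.

It remains to attain error zero when $a=b$. We use a selection rule of the kind introduced by Lepskii (1990). For each $i\ge1$, run (15) with $\rho^2=a^2+4^{-i}$. This gives points $z_{i,k}\to z^{(i)}$ with $\|z^{(i)}-w(T)\|\le2^{-i}$.

At time $k$, output $z_{i(k),k}$, where $i(k)$ is the largest $i\le k$ such that

$$\|z_{i,k}-z_{l,k}\|\le3\cdot2^{-l}\quad\text{for all }1\le l\le i.$$

Each fixed $i$ passes this test for all large $k$, so eventually $i(k)\ge i$. Therefore $\limsup_k\|z_{i(k),k}-w(T)\|\le4\cdot2^{-i}$ for every $i$. ∎

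Finally, we remove the restriction to queries. Call a vector of $\ell_2$ *rational* if it has finite support and rational coordinates. A sequence $\{z_n\}$ is *computable* if a Turing machine, given $n$ and $k$, returns a rational vector within $2^{-k}$ of $z_n$. Computable points are defined in the same way. A nonexpansive $T$ is *computable* if a machine similarly approximates $Tx$ for every rational $x$.

For computable nonexpansive $T$ with a fixed point and computable $x_0$, the point $P_{F(T)}x_0$ is the strong limit of a computable sequence. One such sequence is

$$z_0=x_0,\qquad z_{n+1}=\tfrac1{n+2}x_0+\tfrac{n+1}{n+2}Tz_n$$

(Wittmann, 1992). The limit of the unmodified iteration need not have this property.

**Theorem 3.4** *There are a computable firmly nonexpansive $T:\ell_2\to\ell_2$ with $T0=0$ and a computable point $x$ such that $T^nx$ converges weakly to a point that is not the strong limit of any computable sequence.*

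**Proof** Let $W_i$ be the $i$-th computably enumerable set, with at most one element enumerated per step. The set $\{i:W_i\text{ is infinite}\}$ is $\Pi_2^0$-complete, and hence is not $\Sigma_2^0$ (Soare, 1987).

We use the Picard scheme, $\sigma=1/10$, $x_0=0.9e_0$, and patterns without hiding cuts, where $\{e_j\}$ is the standard basis. For a finite pattern with computable data, $T_f$ is computable uniformly in these data. Indeed, evaluating it is a strongly convex minimization problem in finitely many variables. The choices in Lemma 3.2 can therefore be made effectively: we search through rational weights and times until the required strict inequalities are verified.

For each $i$, start with the empty pattern. When the $j$-th element enters $W_i$, say at step $t$, use Lemma 3.2 to pass to a pattern $g_j$ at level $j$, with new weights at most $2^{-t}$. Find $n_j\ge j$ and $R_j\in(0.8,1)$ with

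$$\|T_{g_j}^{n_j}x_0-R_je_j\|<0.1.$$

This is possible because $R_je_j$ is fixed, so (11) persists at later times. Require all later weights to be at most $1/(30n_j)$.

Let $f_i$ be the union of these patterns. It is a $2^{-t}$-perturbation of the pattern present after step $t$. By (9), the mappings $T_i=T_{f_i}$ are computable uniformly in $i$. They all fix $0$. Let $w_i$ be the weak limit of $T_i^nx_0$.

If $W_i$ is finite, the last pattern satisfies (11), and hence $\|w_i\|\ge0.8-0.1=0.7$.

If $W_i$ is infinite, note that the orbits stay in the unit ball, where $\nu\le3$. Summing (9) along the orbit of $T_{g_j}$ gives

$$\|T_i^{n_j}x_0-T_{g_j}^{n_j}x_0\|\le\frac{3n_j}{30n_j}=0.1.$$

Thus $\|T_i^{n_j}x_0-R_je_j\|\le0.2$ for every $j$. Since $n_j\to\infty$ and $R_je_j\rightharpoonup0$, we obtain $\|w_i\|\le0.2$.

Identify $\ell_2$ computably with a countable direct sum of copies of itself, and put

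$$T\big((y_i)_i\big)=\big(2^{-i}T_i(2^iy_i)\big)_i,\qquad x=(2^{-i}x_0)_i.$$

Then $T$ is computable and firmly nonexpansive, $T0=0$, and $x$ is computable. The orbit $T^nx$ is bounded and converges weakly in every summand, so $T^nx\rightharpoonup w=(2^{-i}w_i)_i$.

Suppose a computable sequence $z_n$ converged strongly to $w$. After approximation, we may assume that the $z_n$ are explicitly given rational vectors. Writing $z_n^{(i)}$ for the $i$-th component, we would have

$$W_i\text{ is infinite}\iff\exists N\ \forall n\ge N:\ 2^i\|z_n^{(i)}\|<\tfrac12.$$

The inequality on the right is decidable, so this is a $\Sigma_2^0$ description. That is a contradiction. ∎

## References

Baillon, J.-B. (1978). Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 28, 369–376.

Bauschke, H. H., Chen, J., & Wang, X. (2014). A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *J. Nonlinear Convex Anal.*, 15, 129–135. arXiv:1211.1639.

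Bauschke, H. H., & Combettes, P. L. (2001). A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.*, 26, 248–264.

Bauschke, H. H., & Combettes, P. L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (2nd ed.). Springer.

Bauschke, H. H., Matoušková, E., & Reich, S. (2004). Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.*, 56, 715–738.

Bauschke, H. H., & Tung, T. T. (2026a). Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.

Bauschke, H. H., & Tung, T. T. (2026b). A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829.

Delahaye, J.-P., & Germain-Bonne, B. (1980). Résultats négatifs en accélération de la convergence. *Numer. Math.*, 35, 443–457.

Genel, A., & Lindenstrauss, J. (1975). An example concerning fixed points. *Israel J. Math.*, 22, 81–86.

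Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29, 403–419.

Hundal, H. S. (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 35–61.

Kim, T.-H., & Xu, H.-K. (2006). Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.*, 64, 1140–1152.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 454–466.

Nakajo, K., & Takahashi, W. (2003). Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.*, 279, 372–379.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Neumann, E. (2015). Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.*, 11(4).

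Puturong, N. Strong convergence theorem according to hybrid methods for mapping asymptotically quasi-nonexpansive types. *Journal of Mathematics Research*.

Qin, X., Su, Y., & Shang, M. (2008). Strong convergence theorems for asymptotically nonexpansive mappings by hybrid methods. *Kyungpook Math. J.*, 48, 133–142.

Reich, S. (1979). Weak convergence theorems for nonexpansive mappings in Banach spaces. *J. Math. Anal. Appl.*, 67, 274–276.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Takahashi, W., Takeuchi, Y., & Kubota, R. (2008). Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.*, 341, 276–286.

Takahashi, W., & Toyoda, M. (2003). Weak convergence theorems for nonexpansive mappings and monotone mappings. *J. Optim. Theory Appl.*, 118, 417–428.

Wittmann, R. (1992). Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, 58, 486–491.
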